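# The Price of Second-Order Conic Lifting in Adaptive Distributionally Robust Linear Optimization

Claude

*Autonomous unpublished manuscript*

A covariance bound is equivalent to variance bounds in all directions, and finitely many of these define a second-order conic (SOC) ambiguity set. We ask whether the lifted linear decision rule over such sets approaches the one over the semidefinite lifting as directions are added. In general it does not, and we determine the worst-case loss. We consider two-stage problems with fixed recourse, a positive definite covariance bound and a mean interior to the support, in which every nonzero recession direction of the second stage has positive cost. With $n$ random variables and a recession cone of dimension $N$, the best SOC bound is within a factor $\min\{(n+2)/3,\,(1+\sqrt N)/2\}$ of the semidefinite bound, both measured from the cost at the mean. The first constant is sharp for every $n\ge2$ and the second for every perfect square $N$, even when arbitrary convex expectation constraints are allowed and the semidefinite bound is exact. A recession cone causes no loss on any instance if and only if it is simplicial, and deciding whether a given instance has a loss is NP-hard. For multistage problems the sharp factor is $n$, and it is achieved by marginal moments of the decorrelated variables.

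*Key words:* distributionally robust optimization, linear decision rules, partial cross moments

---

## 1. Introduction

Linear decision rules (LDRs) make adaptive optimization problems tractable by requiring the recourse to be affine in the uncertain parameters (Ben-Tal et al. 2004). Bertsimas, Sim and Zhang (2019), henceforth BSZ, strengthen this approximation for distributionally robust problems. They associate an auxiliary random variable with each expectation constraint, as in Wiesemann et al. (2014), and let the rule depend on these variables too. To keep the model scalable, they use only SOC representable constraints. A covariance bound is therefore replaced by *partial cross moments*, which bound the variance along finitely many directions. BSZ note that all directions together recover the covariance bound, and they ask how the directions should be selected.

Chen et al. (2019) generate such constraints iteratively for static problems. Ruan et al. (2023) extend the approach to adaptive problems, where they repeatedly tighten the ambiguity set and solve the lifted LDR approximation, and they report numerical improvements under covariance information. The alternative is to lift the covariance bound itself with a matrix variable. This leads to semidefinite programs and to quadratic decision rules (see, for instance, Hanasusanto and Kuhn 2018).

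The two liftings describe the same ambiguity set in the limit, so one might expect their bounds to agree in the limit as well. To our knowledge, this has not been examined. The answer determines what any method of selecting directions can achieve.

We make the following contributions, under the regularity conditions of Assumption 1.

1. We identify the best lifted LDR bound over all SOC ambiguity sets that contain the cross moment set. In two-stage problems, no valid convex expectation constraints can outperform partial cross moments (Proposition 1).

2. We show that this bound is within a factor $\min\{(n+2)/3,(1+\sqrt N)/2\}$ of the semidefinite bound, measured from the cost at the mean. The first factor is achieved by $O(n^2)$ directions that depend only on the covariance bound, and the second by directions computed from a semidefinite rule (Theorem 1). The first is sharp for every $n\ge 2$ and the second for every perfect square $N$ (Theorem 2). In multistage problems the sharp factor is $n$ (Theorem 3).

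3. We characterize the recession cones for which there is never a gap (Theorem 4), and show that recognizing a gap in a given instance is NP-hard (Theorem 5).

4. For the two applications in BSZ, we show that quadratically many directions reproduce any semidefinite rule (Corollary 1).

Several of our tools come from other areas. The two liftings correspond to the minimal and maximal tensor products of two cones, and Theorem 4 relies on the result of Aubrun et al. (2021) on when these coincide. Leclère (2026) uses that result to characterize the exactness of ordinary affine rules under robust and mean-support uncertainty. There the relevant cone is generated by the dual feasible set, whereas ours is the primal recession cone. The constant $(n+2)/3$ is the real analogue of the reciprocal fidelity in optimal quantum state estimation (Bruß and Macchiavello 1999), and the averaging argument behind it is standard in that literature. Related domination bounds for quantum measurements, in terms of the numbers of measurements and outcomes, are given by Designolle (2025). Our bound in $N$ applies to an arbitrary recession cone. Its proof compares a trace with a Hilbert–Schmidt norm, as in the usual proof of the theorem of Kadec and Snobar (1971).

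**Notations.** We write $[n]=\{1,\dots,n\}$. A prime denotes the transpose and an asterisk the conjugate transpose. The space $\mathbb S^n$ of real symmetric matrices has inner product $\langle A,C\rangle=\operatorname{tr}(AC)$, and $\operatorname{Diag}A$ is the diagonal part of $A$. The Euclidean norm is $|\cdot|$, and $e_j$ is the $j$th unit vector. Random variables carry a tilde.

## 2. Two liftings of the cross moment ambiguity set

We fix the here-and-now decision and write the second stage cost as
$$Q(z)=\min\{d'y \;:\; By\ge r(z),\ y\in\mathbb R^{N_2}\},$$
where $B\in\mathbb R^{M\times N_2}$ and $r$ is affine in $z\in\mathbb R^n$, $n\ge2$. We wish to bound $\beta=\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}(Q(\tilde z))$ for the cross moment ambiguity set
$$\mathbb F=\{\mathbb P:\ \mathbb E_{\mathbb P}(\tilde z)=\mu,\ \ \mathbb E_{\mathbb P}((\tilde z-\mu)(\tilde z-\mu)')\preceq\Sigma,\ \ \mathbb P(\tilde z\in\mathcal W)=1\}.$$
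The recession cone of the second stage is $\mathcal K=\{v: Bv\ge0\}$, and $N=\dim\mathcal K\le N_2$. If $\mathcal K=\{0\}$, neither lifting can use its auxiliary variables, so we take $N\ge1$.

**ASSUMPTION 1.** *The support $\mathcal W$ is closed and SOC representable, $\mu\in\operatorname{int}\mathcal W$ and $\Sigma\succ0$. The second stage is feasible for all $z\in\mathcal W$, and $d'v>0$ for every nonzero $v\in\mathcal K$.*

The last condition says that the second stage has a bounded set of optimal solutions. It implies that $\mathcal K$ is pointed and that $d$ is interior to the dual cone $\{B'p:p\ge0\}$. Hence $d=B'p$ for some strictly positive $p$.

An affine change of variables preserves all the bounds below, so we assume from now on that $\mu=0$ and $\Sigma=I$. We write $Q_0=Q(0)$ for the cost at the mean.

### The SOC lifting

An *SOC relaxation* of $\mathbb F$ is a set
$$\hat{\mathbb F}=\{\mathbb P:\ \mathbb E_{\mathbb P}(G\tilde z)=m,\ \ \mathbb E_{\mathbb P}(g_j(\tilde z))\le\sigma_j\ \forall j\in[J],\ \ \mathbb P(\tilde z\in\hat{\mathcal W})=1\}\supseteq\mathbb F,$$
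where $\hat{\mathcal W}$ and the real-valued functions $g_j$ are SOC representable. Its lifted set $\hat{\mathbb G}$ consists of the distributions of $(\tilde z,\tilde u)$ on $\{(z,u):z\in\hat{\mathcal W},\,u\ge g(z)\}$ with $\mathbb E(G\tilde z)=m$ and $\mathbb E(\tilde u)\le\sigma$. The lifted LDR bound of BSZ is
$$
\begin{aligned}
\beta_E(\hat{\mathbb F})=\inf\ &\sup_{\mathbb Q\in\hat{\mathbb G}}\mathbb E_{\mathbb Q}(d'y(\tilde z,\tilde u))\\
\text{s.t. }&By(z,u)\ge r(z)\qquad\forall z\in\hat{\mathcal W},\ u\ge g(z),\\
&y(z,u)=y^0+Lz+\textstyle\sum_j v_ju_j .
\end{aligned}\tag{1}
$$
The *partial cross moment set* with directions $f_1,\dots,f_J$ has $G=I$, $m=0$, $\hat{\mathcal W}=\mathcal W$, $g_j(z)=(f_j'z)^2$ and $\sigma_j=|f_j|^2$. Our object of study is
$$\beta_{SOC}=\inf\{\beta_E(\hat{\mathbb F}):\hat{\mathbb F}\text{ is an SOC relaxation of }\mathbb F\},$$
with no limit on the number of constraints.

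### The semidefinite lifting

The lifting of Wiesemann et al. (2014) consists of the distributions of $(\tilde z,\tilde U)$ on $\{(z,U):z\in\mathcal W,\ U\succeq zz'\}$ with $\mathbb E(\tilde z)=0$ and $\mathbb E(\tilde U)\preceq I$. We denote by $\beta_{SDP}$ the analogue of (1) for this lifted set. The rules are $y^0+Lz+Y(U)$, where $Y:\mathbb S^n\to\mathbb R^{N_2}$ is linear.

### Reformulation in terms of quadratic rules

**DEFINITION 1.** A linear map $Y:\mathbb S^n\to\mathbb R^{N_2}$ is *admissible* if $Y(zz')\in\mathcal K$ for all $z\in\mathbb R^n$. It is *directional* if $Y(U)=\sum_j v_j\,f_j'Uf_j$ for finitely many $v_j\in\mathcal K$ and $f_j\in\mathbb R^n$. We apply the same terms to the rule
$$y(z)=y^0+Lz+Y(zz').$$
The rule is *feasible* if $By(z)\ge r(z)$ on $\mathcal W$, and its *cost* is $d'y^0+d'Y(I)$.

**PROPOSITION 1.** *Under Assumption 1, $\beta_{SDP}$ is the infimum cost of a feasible admissible rule, and $\beta_{SOC}$ is the infimum cost of a feasible directional rule. The bound (1) for a partial cross moment set is the infimum cost of a feasible directional rule with the given directions.*

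*Proof.* In the semidefinite lifting, $U$ can be increased by any positive semidefinite matrix. The constraints therefore hold on the lifted support if and only if $Y$ is admissible and they hold at $U=zz'$. In that case $d'Y(\cdot)$ is monotone, so the expected objective is at most $d'y^0+d'Y(I)$, with equality for the point mass at $(0,I)$. The same reasoning, with $u$ in place of $U$, proves the claim on partial cross moment sets.

It remains to match any feasible solution of (1), for any SOC relaxation, by a directional rule. Since $u$ is unbounded above, $v_j\in\mathcal K$. The point mass at $0$ belongs to $\mathbb F$, so the point mass at $(0,\sigma)$ belongs to $\hat{\mathbb G}$. The objective in (1) is thus at least $d'y^0+\sum_j\sigma_jd'v_j$. Moreover $\mathcal W\subseteq\hat{\mathcal W}$: for $z\in\mathcal W$ and small $\alpha>0$, the distribution with mass $\alpha$ at $z$ and the remaining mass at $-\alpha z/(1-\alpha)$ lies in $\mathbb F$.

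We next apply the standard duality argument for moment problems (Isii 1962). Fix $j$. Let $\phi(a,S)$ be the supremum of $\mathbb E(g_j(\tilde z))$ over finitely supported distributions on $\mathcal W$ with $\mathbb E(\tilde z)=a$ and $\mathbb E(\tilde z\tilde z')\preceq S$. This function is concave, nondecreasing in $S$ and greater than $-\infty$ near $(0,I)$, and $\phi(0,I)\le\sigma_j$. Hence it has a supergradient $(s_j,T_j)$ at $(0,I)$, with $T_j\succeq0$. For $z\in\mathcal W$,
$$g_j(z)\le\phi(z,zz')\le q_j(z):=\sigma_j-\operatorname{tr}T_j+s_j'z+z'T_jz.\tag{2}$$
Substituting $u_j=q_j(z)$ gives a feasible rule of cost $d'y^0+\sum_j\sigma_jd'v_j$. It is directional by the spectral decomposition of each $T_j$. $\square$

**Remarks:** Directional maps are admissible, so $Q_0\le\beta\le\beta_{SDP}\le\beta_{SOC}$. The proof does not use SOC representability of the $g_j$. The lower bounds that follow therefore hold for arbitrary convex expectation constraints, including absolute deviations, semivariances and piecewise linear functions.

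## 3. The price of the SOC lifting

We say that $\hat Y$ *dominates* $Y$ if $\hat Y-Y$ is admissible. Replacing $Y$ by a dominating map keeps a rule feasible, so we look for inexpensive directional maps that dominate a given admissible one. For an admissible $Y$, define $H_i,D\in\mathbb S^n$ by
$$[BY(U)]_i=\langle H_i,U\rangle,\qquad d'Y(U)=\langle D,U\rangle .$$
Then $H_i\succeq0$ and $D=\sum_ip_iH_i$ with $p>0$.

### Directions that do not depend on the problem

Let $\tilde s\in\{-1,1\}^n$ be a symmetrically distributed vector of unbiased signs, any four or fewer of which are independent. It can be chosen with $O(n^2)$ support points (Alon et al. 1986). Expanding the product gives, for $H\in\mathbb S^n$ and $f\in\mathbb R^n$,
$$\mathbb E\big((\tilde s'H\tilde s)(f'\tilde s)^2\big)=|f|^2\operatorname{tr}H+2f'(H-\operatorname{Diag}H)f.\tag{3}$$
Let $\tilde\theta$ equal $\tilde s/\sqrt n$ with probability $n/(n+2)$, and otherwise be uniform on $\{\pm e_j\}_{j\in[n]}$. Then
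$$\mathbb E(\tilde\theta\tilde\theta')=\frac In,\qquad \mathbb E\big((\tilde\theta'H\tilde\theta)(f'\tilde\theta)^2\big)=\frac{|f|^2\operatorname{tr}H+2f'Hf}{n(n+2)}.\tag{4}$$

**PROPOSITION 2.** *Every admissible $Y$ is dominated by a directional $\hat Y$, with directions in the support of $\tilde\theta$, such that $d'\hat Y(I)=\frac{n+2}{3}\,d'Y(I)$.*

*Proof.* Let $\hat Y(U)=\frac{n(n+2)}3\mathbb E\big(Y(\tilde\theta\tilde\theta')\,\tilde\theta'U\tilde\theta\big)$, which is directional. The first identity in (4) gives the value of $d'\hat Y(I)$. The second gives
$$[B\hat Y(zz')]_i=\tfrac13\big(|z|^2\operatorname{tr}H_i+2z'H_iz\big)\ge z'H_iz.\qquad\square$$

### Directions adapted to the problem

The next guarantee does not depend on the number of random variables or constraints.

**PROPOSITION 3.** *Under Assumption 1, every admissible $Y$ is dominated by a directional $\hat Y$, with at most $Mn$ directions, such that $d'\hat Y(I)\le\frac{1+\sqrt N}{2}\,d'Y(I)$.*

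*Proof.* Rows with $H_i=0$ impose no requirement on a directional $\hat Y$, and we omit them. If none remain, take $\hat Y=0$. Since $p>0$, every $H_i$ vanishes on the kernel of $D$. We may thus work in the range of $D$ and assume $D\succ0$. Define
$$v_j=Y(D^{-1/2}H_jD^{-1/2})\in\mathcal K,\qquad A_i=D^{-1/4}H_iD^{-1/4},\qquad c_{ij}=\langle A_i,A_j\rangle .$$
Then $[Bv_j]_i=c_{ij}\ge0$, $c_{ii}>0$ and $d'v_j=\operatorname{tr}H_j>0$. Consider the semidefinite program
$$\min\Big\{\sum_j\operatorname{tr}(H_j)\operatorname{tr}(E_j):\ \sum_jc_{ij}E_j\succeq H_i\ \ \forall i,\quad E_j\succeq0\ \ \forall j\Big\}.\tag{5}$$
For any feasible solution, the map $\hat Y(U)=\sum_jv_j\langle E_j,U\rangle$ dominates $Y$, and $d'\hat Y(I)$ equals the objective. It is directional, with the eigenvectors of the $E_j$ as directions.

The dual of (5) is
$$\max\Big\{\sum_i\langle G_i,H_i\rangle:\ \sum_ic_{ij}G_i\preceq\operatorname{tr}(H_j)I\ \ \forall j,\quad G_i\succeq0\ \ \forall i\Big\}.\tag{6}$$
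Multiples of $I$ are strictly feasible in both problems, so the values are equal and attained. With $\tau=\operatorname{tr}D=d'Y(I)$, it suffices to bound the objective of (6) by $\tau(1+\sqrt N)/2$.

Let $(G_i)$ be feasible in (6). Put $C_i=D^{1/4}G_iD^{1/4}$, and define a linear operator on $\mathbb S^n$ by
$$\Psi(X)=\sum_i\langle A_i,X\rangle C_i .$$
Its trace is $\sum_i\langle A_i,C_i\rangle=\sum_i\langle G_i,H_i\rangle$, the objective of (6). By the constraints of (6), its Hilbert–Schmidt norm satisfies
$$\|\Psi\|^2=\sum_{i,j}c_{ij}\langle C_i,C_j\rangle=\sum_j\Big\langle\sum_ic_{ij}G_i,\ D^{1/2}G_jD^{1/2}\Big\rangle\le\sum_j\operatorname{tr}(H_j)\operatorname{tr}(DG_j).\tag{7}$$

The range of $Y$ lies in the span of $\mathcal K$, so the $A_i$ span a space of dimension $N'\le N$. This space contains $\sum_ip_iA_i=D^{1/2}$. Choose an orthonormal basis $X_1,\dots,X_{N'}$ of it with $X_1=D^{1/2}/\sqrt\tau$, and let $t_l=\langle X_l,\Psi(X_l)\rangle$. Since $\Psi$ vanishes on the orthogonal complement, $\operatorname{tr}\Psi=\sum_lt_l$.

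Observe that $\langle A_j,D^{1/2}\rangle=\operatorname{tr}H_j$ and $\langle C_j,D^{1/2}\rangle=\operatorname{tr}(DG_j)$. The right side of (7) is therefore $\tau t_1$. Hence $\sum_lt_l^2\le\|\Psi\|^2\le\tau t_1$, that is,
$$\Big(t_1-\frac\tau2\Big)^2+\sum_{l\ge2}t_l^2\le\frac{\tau^2}4 .$$
The Cauchy–Schwarz inequality now yields $\operatorname{tr}\Psi-\tau/2\le\sqrt N\,\tau/2$. $\square$

**THEOREM 1.** *Under Assumption 1,*
$$\beta_{SOC}-Q_0\le\kappa\,(\beta_{SDP}-Q_0),\qquad\kappa=\min\Big\{\frac{n+2}3,\ \frac{1+\sqrt N}2\Big\}.$$
*Moreover, $\beta_{SOC}$ is at most the semidefinite bound computed with $\kappa\Sigma$ in place of $\Sigma$.*

*Proof.* Take a feasible admissible rule. Propositions 2 and 3 give a feasible directional rule of cost at most $d'y^0+\kappa\,d'Y(I)$. This is the objective of the original rule under the covariance bound $\kappa I$, which proves the second claim. Feasibility at $z=0$ gives $d'y^0\ge Q_0$. As $\kappa\ge1$,
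$$d'y^0+\kappa\,d'Y(I)-Q_0\le\kappa\,\big(d'y^0+d'Y(I)-Q_0\big).$$
The first claim follows from Proposition 1. $\square$

### Sharpness of the two constants

**THEOREM 2.** *Let $k\ge2$ and $\epsilon\in(0,1)$, and consider either of the following cases:*

- *(real) $n=k$, $N=k(k+1)/2$ and $\bar\kappa=(n+2)/3$;*
- *(complex) $n=2k$, $N=k^2$ and $\bar\kappa=(1+\sqrt N)/2$.*

*There is a complete recourse problem satisfying Assumption 1, with $\mathcal W=\mathbb R^n$, $N_2=N$ and $M$ polynomial in $n$ and $1/\epsilon$, such that*
$$Q_0=0,\qquad\beta=\beta_{SDP}=n,\qquad\beta_{SOC}\ge(1-\epsilon)\,\bar\kappa\, n .$$

*Proof.* Identify $\mathbb R^n$ with $\mathbb R^k$ or $\mathbb C^k$, according to the case. In both cases $\bar\kappa=(n+2)/(n/k+2)$. The recourse variable is a real symmetric or Hermitian $k\times k$ matrix $V$, which has $N$ real coordinates.

Let $\delta=\epsilon/(4k)$. Let $\Theta=-\Theta$ be a finite set of unit vectors that contains the support of $\tilde\theta$. For each $l<m$ in $[k]$, let it also contain a $\delta$-net of the unit vectors supported on coordinates $l$ and $m$. We can take $|\Theta|=O(n^2\delta^{-3})$. The second stage is the linear optimization problem
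$$Q(z)=\min\big\{\operatorname{tr}V:\ \theta^*V\theta\ge2t\operatorname{Re}(\theta^*z)-t^2\quad\forall\theta\in\Theta,\ t\in\{0,\sqrt{n/k},\,n\}\big\}.\tag{8}$$

*The recession cone.* Here $\mathcal K=\{V:\theta^*V\theta\ge0\ \forall\theta\in\Theta\}$. Let $V\in\mathcal K$ and $\tau=\operatorname{tr}V$. The diagonal of $V$ is nonnegative. If a $2\times2$ principal block has spectral norm $\omega$, the net property shows that its least eigenvalue is at least $-2\delta\omega$. Thus $\omega\le\tau+2\delta\omega$, and so $\omega\le2\tau$. Every such block of $V+4\delta\tau I$ is therefore positive semidefinite, which gives
$$|V_{lm}|^2\le(V_{ll}+4\delta\tau)(V_{mm}+4\delta\tau).\tag{9}$$
It follows that the Frobenius norm of $V+4\delta\tau I$ is at most its trace. Hence $\tau>0$ unless $V=0$, and
$$\lambda_{\max}(V)\le(1+\epsilon)\operatorname{tr}V\qquad\forall V\in\mathcal K.\tag{10}$$
The matrix $I$ satisfies all inequalities defining $\mathcal K$ strictly. So the problem has complete recourse, $\dim\mathcal K=N$, and Assumption 1 holds. The constraints with $t=0$ force $V\in\mathcal K$, and $V=0$ is feasible at $z=0$. Thus $Q_0=0$.

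*The exact value.* The rule $V(z)=zz^*$ is admissible and has cost $n$. It is feasible because $|\theta^*z|^2\ge2t\operatorname{Re}(\theta^*z)-t^2$. Hence $\beta\le\beta_{SDP}\le n$.

For the reverse inequality, regard $\tilde\eta=\tilde s/\sqrt n$ as a vector with $k$ real or complex entries, each of squared modulus $1/k$. Draw $\tilde l$ uniformly from $[k]$, independently, and let $\tilde\zeta=\sqrt{nk}\,\tilde\eta_{\tilde l}\,e_{\tilde l}$. As a vector in $\mathbb R^n$, $\tilde\zeta$ has mean zero and covariance $I$. Also $\tilde\eta^*\tilde\zeta=\sqrt{n/k}$, and four-wise independence gives $\mathbb E(\tilde\eta\tilde\eta^*\mid\tilde\zeta)=I/k$. If $V$ is feasible at a realization $\zeta$, the constraints with $t=\sqrt{n/k}$ imply
$$\operatorname{tr}V=k\,\mathbb E(\tilde\eta^*V\tilde\eta\mid\tilde\zeta=\zeta)\ge k\cdot\frac nk=n .$$
Therefore $\beta\ge n$.

*Directional rules.* Let $V^0+L(z)+\sum_jV_j(f_j'z)^2$ be feasible, with $V_j\in\mathcal K$. Its cost is $a+b$, where $a=\operatorname{tr}V^0\ge0$ and $b=\sum_j|f_j|^2\operatorname{tr}V_j\ge0$. Average the constraint for $(\theta,t=n)$ at $z=n\theta$ with the constraint for $(-\theta,t=n)$ at $z=-n\theta$. The linear term cancels, leaving
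$$\frac{\theta^*V^0\theta}{n^2}+\sum_j(\theta^*V_j\theta)(f_j'\theta)^2\ge1\qquad\forall\theta\in\Theta.\tag{11}$$
As a quadratic form on $\mathbb R^n$, a matrix $V$ has trace $(n/k)\operatorname{tr}V$ and largest eigenvalue $\lambda_{\max}(V)$. Taking the expectation of (11) at $\tilde\theta$ and applying (4) and (10), we obtain
$$1\le\frac a{kn^2}+\frac b{n\rho},\qquad\rho=\frac{n+2}{n/k+2+2\epsilon}.$$
Since $\rho\le kn$, we conclude that $a+b\ge n\rho\ge(1-\epsilon)\bar\kappa n$. Proposition 1 completes the proof. $\square$

**Remarks:** In Problem (8), $Q(z)\le|z|^2$. Even the ambiguity set with only marginal variances therefore has worst-case expectation exactly $n$. Relaxing the ambiguity set loses nothing here, and the whole gap is caused by the decision rule.

Adding unused random variables, or unused nonnegative recourse variables with unit cost, leaves all the bounds unchanged. So $(n+2)/3$ is sharp whenever $N\ge n(n+1)/2$, and $(1+\sqrt N)/2$ is sharp whenever $N$ is a perfect square and $n\ge2\sqrt N$. For all $n$ and $N$, the worst-case factor is of order $\min\{n,\sqrt N\}$.

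A gap is already present with two random variables and three recourse variables. Let $\psi(s)=\max\{0,\,2|s|-1,\,4|s|-4\}$ and
$$Q(z)=\min\Big\{y_1+y_2:\ y_1\ge\psi(z_1),\ \ y_2\ge\psi(z_2),\ \ \frac{y_1+y_2}2\pm y_3\ge\psi\Big(\frac{z_1\pm z_2}{\sqrt2}\Big)\Big\},$$
with matching signs. This is the real case of (8) with $n=2$ and $\Theta$ equal to the support of $\tilde\theta$. Direct calculation gives (10) with $(1+\sqrt2)/2$ in place of $1+\epsilon$. The rule $(z_1^2,z_2^2,z_1z_2)$ attains $\beta=2$, while the same proof shows that every SOC relaxation gives at least $8-4\sqrt2>2.34$.

### Extension to multistage problems

Suppose that $z_1,\dots,z_n$ are revealed in order and that $y_l$ is chosen after observing $z_1,\dots,z_{t(l)}$. We normalize with the Cholesky factor of $\Sigma$, which preserves this information structure. In the semidefinite lifting, $y_l$ may also use the leading $t(l)\times t(l)$ block of $U$. In an SOC lifting, it may use $u_j$ if $g_j$ depends only on $z_1,\dots,z_{t(l)}$. Let $\gamma$, $\gamma_{SDP}$ and $\gamma_{SOC}$ be the resulting counterparts of $\beta$, $\beta_{SDP}$ and $\beta_{SOC}$.

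**THEOREM 3.** *Under Assumption 1, $\gamma_{SOC}-Q_0\le n(\gamma_{SDP}-Q_0)$, and the directions $e_1,\dots,e_n$ suffice for this guarantee. For every $n\ge2$ and $\epsilon\in(0,1)$, there is a problem satisfying Assumption 1 with $Q_0=0$, $\gamma=\gamma_{SDP}=n$ and $\gamma_{SOC}\ge(1-\epsilon)n^2$.*

*Proof.* Given an admissible non-anticipative $Y$, let $\hat Y(U)=n\sum_tY(e_te_t')U_{tt}$. Component $l$ of $Y(e_te_t')$ vanishes for $t>t(l)$, so $\hat Y$ is non-anticipative. It dominates $Y$ because $H\preceq n\operatorname{Diag}H$ for $H\succeq0$. Since $d'\hat Y(I)=n\,d'Y(I)$, the upper bound follows as in Theorem 1.

For the lower bound, take the real case of (8) with the finer net $\delta=\epsilon^2/(32n)$. Let $V_{lm}$ be chosen after observing $z_1,\dots,z_{\max\{l,m\}}$. The rule $zz'$ is non-anticipative, so $n=\beta\le\gamma\le\gamma_{SDP}\le n$.

Consider a feasible non-anticipative rule for any SOC relaxation. For each $j$, let $t$ be the least index such that $g_j$ depends only on $z_1,\dots,z_t$. The coefficient of $u_j$ then vanishes on the leading $(t-1)\times(t-1)$ block. As $\mathcal W=\mathbb R^n$, we may replace $q_j(z)$ in (2) by $q_j(z_1,\dots,z_t,0,\dots,0)$. This still majorizes $g_j$ and does not increase the cost.

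We obtain a feasible directional rule in which each term $V(f'z)^2$ has the following form for some $t$: the vector $f$ is supported on $[t]$, and $V\in\mathcal K$ vanishes on the leading $(t-1)\times(t-1)$ block. By (9), $V_{lt}^2\le8\delta(\operatorname{tr}V)^2$ for $l<t$. Hence
$$f'(V-\operatorname{Diag}V)f=2f_t\sum_{l<t}V_{lt}f_l\le\sqrt{8n\delta}\,|f|^2\operatorname{tr}V=\frac\epsilon2|f|^2\operatorname{tr}V .$$
Taking the expectation of (11) at $\tilde s/\sqrt n$ and using (3) gives $1\le a/n^3+(1+\epsilon)b/n^2$. Thus $a+b\ge n^2/(1+\epsilon)\ge(1-\epsilon)n^2$. $\square$

## 4. Closing the gap

We return to two-stage problems. The following result shows that every admissible map is the optimal rule of some problem, and that this problem has a gap unless the map is directional.

**PROPOSITION 4.** *Let $\mathcal K=\{v:B_0v\ge0\}$, let $d$ be positive on $\mathcal K\setminus\{0\}$, and let $Y$ be admissible. There is a problem satisfying Assumption 1, with $\mathcal W=\mathbb R^n$ and a recourse matrix made of $O(n^2)$ copies of $B_0$, such that $\beta=\beta_{SDP}=d'Y(I)$. If $Y$ is directional, some partial cross moment set attains this value. Otherwise $\beta_{SOC}>\beta$.*

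*Proof.* Define $H_i\succeq0$ by $[B_0Y(U)]_i=\langle H_i,U\rangle$, and let
$$Z=\{0\}\cup\{\pm ne_j\}_{j}\cup\{n(\pm e_j\pm e_l)\}_{j<l},$$
with all choices of signs. A quadratic polynomial is determined by its values on $Z$. The uniform distribution on $Z\setminus\{0\}$ has mean zero and covariance $cI$ with $c\ge n>1$. Mixing it with the point mass at $0$ gives a distribution $\mathbb P_0$ with support $Z$, mean zero and covariance $I$.

Take the second stage constraints
$$[B_0y]_i\ge2\zeta'H_iz-\zeta'H_i\zeta\qquad\forall i,\ \forall\zeta\in Z.$$
The rule $Y(zz')$ is feasible, since $(z-\zeta)'H_i(z-\zeta)\ge0$. Any $y$ that is feasible at $z=\zeta\in Z$ satisfies $y-Y(\zeta\zeta')\in\mathcal K$. Hence
$$\beta\ge\mathbb E_{\mathbb P_0}(Q(\tilde z))=d'Y(I)\ge\beta_{SDP}\ge\beta.$$
If $Y$ is directional, its directions attain this value by Proposition 1.

Conversely, suppose that feasible directional rules $y^\nu$ have costs tending to $d'Y(I)$. The cost of a quadratic rule is its expected objective under $\mathbb P_0$. So, for each $\zeta\in Z$, the vectors $y^\nu(\zeta)-Y(\zeta\zeta')\in\mathcal K$ have costs tending to zero, and therefore tend to zero. It follows that the quadratic parts of $y^\nu$ converge to $Y$.

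The directional maps form the convex cone generated by the maps $U\mapsto v\,f'Uf$ with $v\in\mathcal K$, $d'v=1$ and $|f|=1$. These generators form a compact set in a hyperplane that misses the origin. The cone is thus closed, and $Y$ is directional. $\square$

A cone is *simplicial* if it is generated by linearly independent vectors.

**THEOREM 4.** *Suppose Assumption 1 holds and $\mathcal K$ is simplicial. Then every admissible map is directional with at most $nN$ directions, and $\beta_{SOC}=\beta_{SDP}$. Conversely, let $\mathcal K$ be a polyhedral cone that is not simplicial, and let $d$ be positive on $\mathcal K\setminus\{0\}$. Then some problem satisfying Assumption 1, with recession cone $\mathcal K$, cost vector $d$ and $n=2$, has $\beta=\beta_{SDP}<\beta_{SOC}$.*

*Proof.* Let $v_1,\dots,v_N$ be linearly independent generators of $\mathcal K$. The coordinates of $Y(zz')$ in this basis are nonnegative quadratic forms. Thus $Y(U)=\sum_lv_l\langle T_l,U\rangle$ with $T_l\succeq0$, and the eigenvectors of the $T_l$ are the required directions.

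For the converse we use Aubrun et al. (2021, Corollary 1). It states that, for closed, pointed, full-dimensional convex cones $\mathcal C_1$ and $\mathcal C_2$ in finite-dimensional spaces, every linear map sending $\mathcal C_1$ into $\mathcal C_2$ is a sum of such maps of rank one if and only if one of the cones is simplicial.

Take $\mathcal C_1$ to be the positive semidefinite cone in $\mathbb S^2$, which is not simplicial, and $\mathcal C_2=\mathcal K$ within its span. The rank-one maps are $U\mapsto v\langle T,U\rangle$ with $v\in\mathcal K$ and $T\succeq0$, and their sums are the directional maps. Hence some admissible map is not directional, and Proposition 4 applies. $\square$

**THEOREM 5.** *It is NP-hard to decide whether some partial cross moment set makes the lifted LDR bound exact. This holds for complete recourse problems satisfying Assumption 1 with $\mathcal W=\mathbb R^n$, $\mu=0$, $\Sigma=I$ and $\beta_{SDP}=\beta$. The same is true of deciding whether $\beta_{SOC}=\beta_{SDP}$.*

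*Proof.* Deciding whether a rational matrix $C\in\mathbb S^m$ belongs to $\mathcal C=\operatorname{conv}\{ss':s\in\{-1,1\}^m\}$ is NP-hard. This is the theorem of Pitowsky (1991), combined with the affine equivalence of correlation and cut polytopes (Deza and Laurent 1997). We may assume that $C\succeq0$ has unit diagonal, as these necessary conditions can be checked in polynomial time.

Let $\mathcal K=\{(w,v)\in\mathbb R\times\mathbb R^m:w\pm v_j\ge0\ \forall j\}$, with cost $w$. The vector $(1,0)$ satisfies these inequalities strictly, which gives complete recourse. For $z=(z_0,\xi)\in\mathbb R\times\mathbb R^m$, define
$$Y(zz')=\big(z_0^2+\xi'C\xi,\ \ 2z_0C\xi\big).$$
This map is admissible because $[C\xi]_j^2\le C_{jj}\,\xi'C\xi=\xi'C\xi$. The construction in Proposition 4 takes polynomial time, so it suffices to show that $Y$ is directional if and only if $C\in\mathcal C$.

If $C\in\mathcal C$, write $C=\mathbb E(\tilde\chi\tilde\chi')$ for a symmetrically distributed sign vector $\tilde\chi$. Then $Y(zz')=\mathbb E\big((1,\tilde\chi)(z_0+\tilde\chi'\xi)^2\big)$, which is directional.

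Conversely, suppose that $Y(zz')=\sum_i(w_i,v_i)(\alpha_iz_0+h_i'\xi)^2$ with $w_i>0$ and $|v_{ij}|\le w_i$. Comparing coefficients gives
$$\sum_iw_i\alpha_i^2=1,\qquad\sum_iw_ih_ih_i'=C,\qquad\sum_iv_{ij}\alpha_ih_{ij}=1\quad\forall j.$$
Consequently, for each $j$,
$$\sum_iw_i(|\alpha_i|-|h_{ij}|)^2=2-2\sum_iw_i|\alpha_ih_{ij}|\le0.$$
So $h_i=|\alpha_i|s_i$ for sign vectors $s_i$, and $C=\sum_iw_i\alpha_i^2s_is_i'\in\mathcal C$. $\square$

**Remarks:** The cone used in this proof also underlies the matrix cube problem of Ben-Tal and Nemirovski (2002). In our instances the optimal value and an optimal semidefinite rule are known explicitly. The difficulty lies only in deciding whether directions can reproduce them.

## 5. Applications in appointment scheduling and inventory control

Both applications in BSZ have simplicial recession cones, so their directions can be read from a semidefinite rule.

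In appointment scheduling with $n$ patients, the recourse variables are the waiting times and the overtime. They have positive costs and satisfy $y\ge0$ and $y_{i+1}-y_i\ge z_i-x_i$ for $i\in[n]$, where $x$ is the schedule.

In inventory control over $n$ periods, the order quantities lie in bounded intervals, and the inventory levels follow balance equations from a fixed initial level. The holding and backlogging cost of period $t$ is a variable bounded below by two multiples of the inventory level. It is determined after observing $z_1,\dots,z_t$.

**COROLLARY 1.** *Under Assumption 1, every feasible rule for the semidefinite lifting is reproduced, at the same cost, by a lifted LDR over a partial cross moment set. At most $n(n+1)$ directions are needed for appointment scheduling. At most $n(n+1)/2$ are needed for inventory control, where non-anticipativity is preserved.*

*Proof.* For appointment scheduling, $\mathcal K=\{v:0\le v_1\le\dots\le v_{n+1}\}$ is simplicial, and Theorem 4 applies. The directions are the eigenvectors of the quadratic parts of $y_1$ and of $y_{i+1}-y_i$, $i\in[n]$.

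For inventory control, the order components of any $v\in\mathcal K$ vanish because orders are bounded. The inventory components then vanish by the balance equations. Thus $\mathcal K$ is the nonnegative orthant in the cost variables. The quadratic part of the cost variable of period $t$ is a positive semidefinite form in $z_1,\dots,z_t$. Its spectral decomposition uses at most $t$ directions, all supported on $[t]$. $\square$

**Remarks:** The inventory model of BSZ also uses $n(n+1)/2$ directions, one for each interval of periods. With suitably chosen directions, a set of that size matches the semidefinite lifting.

## 6. Future work

Our lower bounds concern rules that are affine in the primary variables and in the auxiliary variables of the expectation constraints. They do not cover rules that also use the internal variables of a conic representation (Chen and Zhang 2009), or reformulations that eliminate recourse variables and thereby change $\mathcal K$. It would be useful to know whether either device can remove the gap within an SOC model of polynomial size. Two further questions remain open: the exact worst-case factor for the pairs $(n,N)$ not covered by Theorem 2 and its remarks, and how well $\beta_{SOC}$ can be approximated in polynomial time.

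## References

Alon, N., L. Babai, A. Itai (1986) A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7(4):567–583.

Aubrun, G., L. Lami, C. Palazuelos, M. Plávala (2021) Entangleability of cones. *Geom. Funct. Anal.* 31:181–205. Numbering follows arXiv:1911.09663.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski (2004) Adjustable robust solutions of uncertain linear programs. *Math. Programming* 99:351–376.

Ben-Tal, A., A. Nemirovski (2002) On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.* 12(3):811–833.

Bertsimas, D., M. Sim, M. Zhang (2019) Adaptive distributionally robust optimization. *Management Science* 65(2):604–618. We refer to the manuscript version, *A practically efficient approach for solving adaptive distributionally robust linear optimization problems*.

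Bruß, D., C. Macchiavello (1999) Optimal state estimation for $d$-dimensional quantum systems. *Phys. Lett. A* 253:249–251.

Chen, X., Y. Zhang (2009) Uncertain linear programs: Extended affinely adjustable robust counterparts. *Oper. Res.* 57(6):1469–1482.

Chen, Z., M. Sim, H. Xu (2019) Distributionally robust optimization with infinitely constrained ambiguity sets. *Oper. Res.* 67(5):1328–1344.

Designolle, S. (2025) Most incompatible measurements and sum-of-squares optimisation. arXiv:2509.10381.

Deza, M., M. Laurent (1997) *Geometry of Cuts and Metrics.* Springer, Berlin.

Hanasusanto, G. A., D. Kuhn (2018) Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Oper. Res.* 66(3):849–869.

Isii, K. (1962) On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.* 14(1):185–197.

Kadec, M. I., M. G. Snobar (1971) Some functionals over a compact Minkowski space. *Math. Notes* 10:694–696.

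Leclère, V. (2026) When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Pitowsky, I. (1991) Correlation polytopes: Their geometry and complexity. *Math. Programming* 50:395–414.

Ruan, H., Z. Chen, C. P. Ho (2023) Adjustable distributionally robust optimization with infinitely constrained ambiguity sets. *INFORMS J. Comput.*, doi:10.1287/ijoc.2021.0181.

Wiesemann, W., D. Kuhn, M. Sim (2014) Distributionally robust convex optimization. *Oper. Res.* 62(6):1358–1376.
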